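# How the spectral gap limits learning frustration-free ground states from a few copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rouzé and Stilck França showed that, for certain many-body states, all Lipschitz observables can be estimated from polylogarithmically many copies, and conjectured an extension to gapped ground states. We determine what such an extension costs in terms of the gap $\Delta$. We consider unique ground states of unknown frustration-free Hamiltonians on $n$ qubits in dimension $D\ge2$, with a sufficiently large constant interaction range. For $\epsilon$ below an inverse polylogarithmic threshold, learning them to Wasserstein error $\epsilon$ per site requires $\tilde\Omega(\min\{n,\Delta^{-1}\}\epsilon^{-2})$ copies, even with collective measurements. We also give a protocol that attains this bound up to logarithms and an additive term polynomial in $\Delta^{-1}$. At high precision, the optimal exponent of $\Delta^{-1}$ is therefore one in every dimension $D\geq 2$. The protocol is not computationally efficient.

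## 1 Introduction

Learning even a product state of $n$ qubits in trace distance takes $\Omega(n)$ copies. Rouzé and Stilck França [1] observed that this cost can drop to $\operatorname{polylog}(n)$ if one asks only for extensive quantities, as measured by the quantum Wasserstein distance [2]. Their results cover Gibbs states with a transportation cost (TC) inequality and outputs of shallow circuits. They proposed gapped ground states on higher-dimensional lattices as a further target.

Onorati, Rouzé, Stilck França and Watson [3] later treated Gibbs states with decaying correlations, assuming commutativity, high temperature or a Markov condition. De Palma, Klein and Pastorello [4] learn arbitrary states from $O(\log n)$ copies in a weaker, local distance. Other works read out [6, 7] or verify [8] gapped ground states, but have access to the Hamiltonian. The lower bounds in [1] concern classical shadows or, through [5], the trace distance. They do not restrict general protocols in Wasserstein distance.

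This leads us to ask: *how does the number of copies needed to learn a ground state in Wasserstein distance grow as the gap closes?* Table 1 summarizes our answer.

| Work | States | Copies |
|---|---|---|
| [1] | Gibbs states with TC; constant-depth circuits | $\operatorname{poly}(\log n,\epsilon^{-1})$ |
| [3] | Commuting Gibbs states with decaying correlations | $\tilde O(\epsilon^{-2})$ |
| Theorem 1.1 | Frustration-free, gap $\Delta\ge1/n$ | $\tilde\Omega(\Delta^{-1}\epsilon^{-2})$ |
| Theorem 1.2 | Frustration-free, gap $\Delta$ | $\tilde O(\Delta^{-1}\epsilon^{-2}+\Delta^{-D(D+2)/2})$ |

*Table 1. Copies for Wasserstein error $\epsilon$ per site. Tildes hide logarithms. The theorems give the ranges of validity.*

### 1.1 Lipschitz observables

Following [2], set
$$\|O\|_L=2\max_i\min_{O_{i^c}}\|O-O_{i^c}\|,\qquad \|\rho-\sigma\|_{W_1}=\sup_{\|O\|_L\le1}\operatorname{tr}[O(\rho-\sigma)],$$
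where $O$ is Hermitian and $O_{i^c}$ acts trivially on site $i$. We aim for error $\epsilon n$, which is error $\epsilon\sqrt n$ in the normalization of [1].

### 1.2 Frustration-free ground states

Place $n=L^D$ qubits on $\{1,\dots,L\}^D$. Let $H=\sum_jh_j$, where $0\le h_j\le 1$ acts within distance $r_0$ of site $j$. For $\Delta\in(0,1]$, let $\mathcal F$ be the set of pure states $\psi$ for which some such $H$ satisfies
$$H|\psi\rangle=0,\qquad H\ge\Delta(1-|\psi\rangle\langle\psi|).$$
We assume nothing about the gaps of subsystems or about the phase of $\psi$.

For $\epsilon\in(0,1]$, let $N(n,\Delta,\epsilon)$ be the least number of copies from which some measurement learns every $\psi\in\mathcal F$ to $W_1$ error $\epsilon n$, with probability at least $2/3$.

One cannot in general apply [1] to the Gibbs state of $H$ at inverse temperature $\beta$. Take the Ising ferromagnet with one pinned spin. Flipping all spins moves the ground state by $n$ in $W_1$, but raises its relative entropy to the Gibbs state by only $\beta$. A TC inequality with constant $\alpha$ can therefore place the ground state within $n/4$ of the Gibbs state only if $\beta/\alpha\ge n$.

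### 1.3 The cost of a small gap

Write $m=\min\{n,\Delta^{-1}\}$. Our main result is the following.

**Theorem 1.1 (Lower bound).** *For every $D\ge2$ there are constants $r_*,m_0,c$ such that, if $r_0\ge r_*$, $m\ge m_0$ and $\epsilon\le(\log m)^{-c}$, then*
$$N(n,\Delta,\epsilon)\ge\frac{m}{\epsilon^2(\log m)^c}.$$

Thus $\operatorname{poly}(\log n,\epsilon^{-1})$ copies can suffice only if $\Delta^{-1}$ is polylogarithmic in $n$. At gap $1/n$, learning $\mathcal F$ in Wasserstein distance is as costly as learning it in trace distance, up to logarithms. The next result shows that the dependence on $\Delta$ cannot be strengthened.

**Theorem 1.2 (Upper bound).** *For every $D\ge2$ and $r_0$ there are constants $C,c$ such that*
$$N(n,\Delta,\epsilon)\le C\log^c\!\Big(\frac{2n}{\Delta\epsilon}\Big)\Big(\frac m{\epsilon^2}+\min\{n,\Delta^{-D(D+2)/2}\}\Big).$$

Within the range of Theorem 1.1, the bounds agree up to logarithms whenever the first term dominates. This always happens for $\Delta\le1/n$. In two dimensions it also happens for $\epsilon\le\Delta^{3/2}$, at every system size.

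## 2 Conclusion

For frustration-free ground states in $D\geq2$ dimensions, learning from $\operatorname{poly}(\log n,\epsilon^{-1})$ copies extends exactly as far as inverse polylogarithmic gaps. At high precision, the cost is governed by the largest variance per site of a Lipschitz observable, which is $O(\Delta^{-1})$ in any dimension.

We do not know whether the additive term in Theorem 1.2 is necessary, or whether frustrated Hamiltonians require a higher power of $\Delta^{-1}$. Our protocol measures many copies jointly and uses exhaustive search, so an efficient protocol with the same rate also remains open.

## 3 Methods

### 3.1 The hard instances

We take polylogarithmically many layers of a nearly massless, discretized Gaussian free field on $K$ cells. Its spatial average is close to a standard Gaussian vector that every cell can read locally, yet the field relaxes in time $\tilde O(K)$.

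Each cell is assigned a half-space of Gaussian measure about $1/K$, as in Nazarov's random polytopes [9]. One unknown bit decides whether that half-space is slightly penalized. Each bit is hard to observe, but affects the field in the whole block.

The penalties are convex. This lets us keep the gap by the Gaussian decomposition of Bauerschmidt and Bodineau [10]. We then pass to the square-root state of the distribution [11], and reach constant range with many mutually excluding clocks of the kind used in [12, 13]. Section A gives the proof.

### 3.2 The protocol

**Step 1: coarse-graining.** Grouping sites into cells of side $\Delta^{-1/2}$ gives a parent Hamiltonian of constant gap. Anshu, Arad and Vidick [18] proved a statement of this kind for chains. We use weighted sums in the manner of Gosset and Mozgunov [17].

**Step 2: local estimation.** We estimate the marginal on each ball of polylogarithmically many cells, first roughly and then at the optimal rate (Sections B and D).

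**Step 3: output.** We return any state of $\mathcal F$ consistent with the estimates. Section C joins it to the target by a circuit whose gates are close to the identity. The construction uses quasi-adiabatic filters [19, 20] and a quadratically convergent iteration in the spirit of [21]. A variance bound along the circuit gives the factor $\Delta^{-1}$.

# Supplemental Material

Constants $c,C>0$ depend only on $D$ and $r_0$, and may change from line to line. Distances are in the $\ell_\infty$ metric, and $B(x,s)$ is the ball of radius $s$ about $x$. We write $\psi(A)=\langle\psi|A|\psi\rangle$, and $\psi_X$ for the marginal on $X$.

If $\mathbb E_X$ is the normalized partial trace over $X$, telescoping over sites gives
$$\|O-\mathbb E_XO\|\le|X|\,\|O\|_L.\tag{1}$$
In particular, $\|\rho-\sigma\|_{W_1}\le n\|\rho-\sigma\|_1$.

## A Lower bound on the number of copies

### A.1 A Gaussian field with convex penalties

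Let $\Gamma=\{1,\dots,M\}^D$ be a grid of $K=M^D$ cells, with $K$ large, and let $q=\lceil\log K\rceil$. We call a quantity *negligible* if it is $O(e^{-cq^2})$.

Put $k=8q^3$. By Hoeffding's inequality and a union bound, there are unit vectors $e_x\in\{\pm k^{-1/2}\}^k$, $x\in\Gamma$, with $|e_x\cdot e_{x'}|\le1/q$ for $x\ne x'$.

Cell $x$ holds $u_x\in\mathbb R^k$ and $y_x\in\mathbb R$. Let $v$ collect all these coordinates. With $\sim$ denoting nearest neighbours, define $A$ by
$$v\cdot Av=\frac1K\sum_x|u_x|^2+q^{10}\sum_{x\sim x'}|u_x-u_{x'}|^2+q^{10}\sum_x(y_x-e_x\cdot u_x)^2 .$$
Since $y_x^2\le2|u_x|^2+2(y_x-e_x\cdot u_x)^2$, we have $(3K)^{-1}\le A\le b/2$ with $b=Cq^{10}$.

Let $a=q^{-6}$. Restrict each coordinate to $a\{-2^l,\dots,2^l-1\}$, where $q\le a2^l<2q$, so that it occupies $l+1=O(\log q)$ qubits.

Let $p=\eta/K$, with $\eta$ a small constant fixed below. Choose $t$ so that a standard Gaussian exceeds $t$ with probability $p$. Then $10<t^2\le3q$. For $\gamma\in(0,1]$ and $\theta\in[0,1]^\Gamma$, set
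$$Y_x=t(y_x-t)_+,\qquad \pi_\theta(v)\propto\exp\Big(-\tfrac12v\cdot Av-\gamma\sum_x\theta_xY_x\Big),\qquad|\psi_\theta\rangle=\sum_v\sqrt{\pi_\theta(v)}\,|v\rangle .$$

**Lemma A.1 (Relaxation time).** *Under every $\pi_\theta$, all functions $f$ satisfy*
$$\operatorname{Var}f\le CKq^{10}\sum_i\mathbb E\operatorname{Var}(f\mid v_{-i}),$$
*where $v_{-i}$ denotes all coordinates except the $i$th.*

*Proof.* On the lattice of mesh $a$, we have $\pi_\theta(v)\propto e^{-v\cdot Av/2}\prod_i\omega_i(v_i)$. The weights $\omega_i$ contain the penalties and the truncation, and are log-concave. Let $B=(A^{-1}-b^{-1})^{-1}\ge A$, and introduce a continuous vector $w$ with joint density
$$\propto\ e^{-w\cdot Bw/2}\prod_ie^{-b(v_i-w_i)^2/2}\,\omega_i(v_i).\tag{2}$$
The marginal of $v$ is $\pi_\theta$. Given $w$, the $v_i$ are independent.

We use a consequence of Poisson summation. On any coset of $a\mathbb Z$ or $2a\mathbb Z$, a centred Gaussian of variance $1/b$ or $2/b$ has the same Riemann-sum mass and second moment as on the line, up to negligible relative error. This holds because $1/(ba^2)\ge cq^2$.

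Let $X,X'$ be independent samples of $v_i$ given $w$, and condition on their midpoint $\mu$. The difference $d=X-X'$ then ranges over a symmetric coset of $2a\mathbb Z$, with weight
$$e^{-bd^2/4}\,\omega_i(\mu+d/2)\,\omega_i(\mu-d/2).$$
The product of the last two factors is nonincreasing in $|d|$, so it can only lower $\mathbb Ed^2$. Hence $\operatorname{Var}(v_i\mid w)\le(1+\kappa)/b$ with $\kappa$ negligible.

The negative log-density of $w$ therefore has Hessian
$$B+b-b^2\operatorname{Cov}(v\mid w)\ge(3K)^{-1}-b\kappa\ge(6K)^{-1}.$$
By the Brascamp–Lieb inequality [22], $\operatorname{Var}F(w)\le6K\,\mathbb E|\nabla F|^2$ for smooth $F$. For $F=\mathbb E[f\mid w]$, we have $\nabla F=b\operatorname{Cov}(f,v\mid w)$, so $|\nabla F|^2\le2b\operatorname{Var}(f\mid w)$ by Bessel's inequality. Thus
$$\operatorname{Var}f\le(1+12Kb)\,\mathbb E\operatorname{Var}(f\mid w).$$
Apply the Efron–Stein inequality given $w$, and use $\mathbb E\operatorname{Var}(f\mid w,v_{-i})\le\mathbb E\operatorname{Var}(f\mid v_{-i})$. ∎

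**Lemma A.2 (Overlap and separation).** *Let $\theta,\theta'\in\{0,1\}^\Gamma$.*

1. *If they differ in one bit, then $1-|\langle\psi_\theta|\psi_{\theta'}\rangle|^2\le C\gamma^2/K$.*
2. *There is a function $f$, changing by at most $1$ when one cell is changed, with $\mathbb E_\theta f-\mathbb E_{\theta'}f\ge c\gamma q^{-3}|\theta-\theta'|_1$.*

*Proof.* Let $z=K^{-1}\sum_xu_x$ and $f_x=t(e_x\cdot z-t)_+$.

*Comparison with the continuum.* For $\tilde v\sim\mathcal N(0,A^{-1})$, the average $\tilde z$ is a standard Gaussian vector. Put $Z_x=e_x\cdot\tilde z$. Expanding in cosines bounds the diagonal of the pseudoinverse of the grid Laplacian by
$$\frac CK\sum_{0\ne j\in\{0,\dots,M-1\}^D}\frac{M^2}{|j|^2}\le Cq,$$
where we used $D\ge2$. So $\tilde y_x-Z_x$ and each coordinate of $\tilde u_x-\tilde z$ have variance at most $Cq^{-9}$.

Take $\omega_i\equiv1$ in (2). By Poisson summation, $w$ is negligibly far from $\mathcal N(0,B^{-1})$ in total variation. Adding independent $\mathcal N(0,b^{-1})$ noise to the latter gives $\tilde v$. This couples $v$ and $\tilde v$ with $|v-\tilde v|_\infty\le Cq^{-4}$ outside an event of negligible probability. Truncation also removes only negligible probability. Under $\pi_0$, outside a negligible event, we thus have
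$$|y_x-Z_x|\le q^{-2},\qquad|e_x\cdot z-Z_x|\le q^{-2}\qquad\text{for all }x.$$
The exceptional event contributes $o(p^2)$ to the moments below, since $Y_x,f_x\le q^{C}$.

*Moments.* The variable $W_x=t(Z_x-t)$ has density at most $Cpe^{-s}$ at $s$, and at least $cp$ on $[2,3]$. Outside the exceptional event, $Y_x$ and $f_x$ lie between $(W_x-1)_+$ and $(W_x+1)_+$.

For $x'\ne x$, write $Z_{x'}=\rho Z_x+\sqrt{1-\rho^2}Z'$, with $|\rho|\le1/q$ and $Z'$ independent of $Z_x$. If $0\le Z_x\le3t$, then $(W_{x'}+1)_+\le(10+t(Z'-t))_+$, which has mean at most $Cp$. The range $Z_x>3t$ contributes $o(p^2)$ to $\mathbb E[(W_x+1)_+(W_{x'}+1)_+]$, by Cauchy–Schwarz. Therefore
$$\mathbb E_0[Y_x+Y_x^2+f_x]\le Cp,\qquad\mathbb E_0[Y_xf_{x'}]\le Cp^2,\qquad\mathbb E_0[Y_xf_xe^{-Y_x}]\ge cp,$$
with constants independent of $\eta$.

For small $\eta$, we have $\mathbb E_0e^{-\sum_xY_x}\ge1/2$, so $\pi_\theta\le2\pi_0$. The two upper bounds thus hold for all $\theta\in[0,1]^\Gamma$. Also,
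$$\mathbb E_\theta[Y_xf_x]\ge\mathbb E_0\Big[Y_xf_xe^{-Y_x}\Big(1-\sum_{x'\ne x}Y_{x'}\Big)\Big]\ge(c-C\eta)p .$$

*Part 1.* Suppose $\theta_x=0$ and $\theta'_x=1$, and let $R=e^{-\gamma Y_x/2}$. The infidelity is $\operatorname{Var}_\theta R/\mathbb E_\theta R^2\le C\gamma^2\mathbb E_\theta Y_x^2\le C\gamma^2p$.

*Part 2.* Let $s=\theta'-\theta$ and $f=\max_{s_x=1}f_x-\max_{s_x=-1}f_x$, with empty maxima equal to zero. If $s_x\ne0$, then $s_xf\ge f_x-\sum_{x'\ne x}f_{x'}$. Along the segment from $\theta$ to $\theta'$, we also have $\mathbb E|f|\le C\eta$. Hence
$$s_x\operatorname{Cov}(f,Y_x)\ge(c-C\eta)p\ge cp/2$$
once $\eta$ is fixed small enough. The derivative of $\mathbb Ef$ along the segment is $-\gamma\sum_xs_x\operatorname{Cov}(f,Y_x)$. It follows that $\mathbb E_\theta f-\mathbb E_{\theta'}f\ge c\gamma|s|_1/K$.

Changing one cell changes $f$ by at most $4tq\sqrt k/K\le Cq^3/K$. Rescaling $f$ completes the proof. ∎

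Let $P_i$ be the projector that, controlled on $v_{-i}$, projects coordinate $i$ orthogonally to the vector $\sqrt{\pi_\theta(\cdot\mid v_{-i})}$. Its quadratic form at $f\sqrt{\pi_\theta}$ is $\mathbb E\operatorname{Var}(f\mid v_{-i})$. By Lemma A.1, $\sum_iP_i$ has unique zero-energy state $\psi_\theta$ and gap at least $c/(Kq^{10})$.

Each $P_i$ can be measured exactly with $q^{C}$ two-qubit gates. Indeed, the conditional law depends on at most three signed sums of coordinates, each having $O(\log q)$ bits. Compute these sums, rotate the conditional vector to $|0\cdots0\rangle$ by a unitary on $O(\log q)$ qubits, and flag a nonzero result.

Only the projector for $y_x$ depends on $\theta_x$. Listing both of its versions makes every Hamiltonian with $\theta\in\{0,1\}^\Gamma$ a sum over a sublist of one fixed list.

### A.2 Reduction to constant range

**Lemma A.3.** *Let $D\ge2$ and $g\ge2$. Suppose each cell of $\Gamma$ has at most $g$ qubits and a list of at most $g$ projectors acting within distance one. Suppose each projector can be measured into a flag qubit by at most $g$ two-qubit gates, using ancillas in $|0\rangle$. There is an isometry $\mathcal V$ into the qubits of a cube of side at most $Mg^C$ such that:*

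1. *If the sum of a sublist has unique zero-energy state $\psi$ and gap at least $\Delta_0\le1$, then $\mathcal V\psi$ is the unique ground state of a frustration-free Hamiltonian of range $r_*(D)$ and gap at least $\Delta_0g^{-C}$.*
2. *If a diagonal observable $f$ changes by at most $1$ when one cell is changed, then $f=\mathcal V^\dagger O\mathcal V$ for some $O$ with $\|O\|_L\le C$.*

*Proof.* We allow $O(1)$ qubits and terms per site. Dilating the lattice and rescaling the Hamiltonian by constants removes this freedom. Unused qubits are pinned to $|0\rangle$.

*Layout.* The *program* of a cell runs each of its circuits followed by its inverse, using private ancillas. Expand each cell into a cube of side $g^C$. Give it one marked site for each qubit, one for each gate of its program, and one called its centre. Choose them so that no two marked sites of the cell share a coordinate.

A head executes the program, travelling between marked sites by changing one coordinate after another. It first visits the centres of all cells within distance one, applying identity gates. For each gate, it then fetches the two inputs, swaps them through private ancillas to the site of the gate, and applies the gate.

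Each marked site is an endpoint of $O(1)$ journeys. Since $D\ge2$, every site on a journey shares a coordinate with one of its endpoints. Hence each site is visited $O(1)$ times.

The program now consists of at most $T=g^C$ local steps $U_1,U_2,\dots$, with consecutive steps at equal or adjacent sites. Give it a unary clock whose $t$th qubit sits at step $t$. The clock qubits at the initial visits to centres are called *locks*. A clock configuration is *legal* if all clocks are unary and at most one lock at each centre equals $1$. In a legal configuration, programs that have applied nontrivial gates act on disjoint qubits.

*Hamiltonian.* Put $w_0=1$ and $w_t=(2\cdot5^DT)^{-1}$ for $t\ge1$. We use three types of local projectors.

- Penalties for $01$ on consecutive clock qubits, and for $11$ on two locks at one centre.
- For each step, the projector onto the vectors $\sqrt{w_t}\,|t-1\rangle|v\rangle-\sqrt{w_{t-1}}\,|t\rangle U_t|v\rangle$. The time is read from clock qubits $t-1,t,t+1$. If qubit $t$ is a lock, the term acts only when the other locks at that centre are $0$.
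- Checks $|t\rangle\langle t|\otimes|1\rangle\langle1|$ on each ancilla just before its first use, and on the flag just after each circuit of the sublist.

The legal subspace is invariant, and its complement has energy at least $1$. On the legal subspace, conjugate by the unitary $W$ that runs every program up to its clock value. The Hamiltonian becomes
$$H'=H_{\rm cl}\otimes1+\sum_{\rm checks}|t\rangle\langle t|_x\otimes\tilde P .$$
For an ancilla check, $\tilde P=|1\rangle\langle1|$. For the check of a projector $P$, the operator $\tilde P$ is a projector with $Z\tilde PZ=PZ$, where $Z$ projects the program's ancillas onto zero.

Let $\nu\propto\prod_xw_{t_x}$ on legal configurations. At the vector $F\sqrt\nu$, the quadratic form of $H_{\rm cl}$ is
$$\sum\frac{\nu(\tau)\nu(\tau')}{\nu(\tau)+\nu(\tau')}\,|F(\tau)-F(\tau')|^2,$$
summed over legal pairs differing by one step of one clock. Define $\mathcal V\psi=W(\sqrt\nu\otimes|0\rangle\otimes\psi)$. This does not depend on the sublist.

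*Gap.* Freeze all but $O(1)$ clocks. The remaining legal configurations form a connected graph, because every clock can be wound back to zero. It has at most $g^C$ vertices, whose weights agree within a factor $g^C$. Summing along paths shows that its clock terms have gap at least $g^{-C}$. It also shows that adding the projector onto any vertex gives an operator at least $g^{-C}$.

Given the others, a clock equals zero with probability at least $1-(2\cdot5^D)^{-1}$, and its law depends on at most $5^D$ clocks. The rate-one heat-bath dynamics of $\nu$ therefore has a coupling that contracts Hamming distance at rate $1/2$. A contraction rate bounds the spectral gap from below [23, Theorem 13.1]. Combined with the one-clock bound above, this gives $H_{\rm cl}$ a gap of at least $g^{-C}$.

Let $H_x$ collect the terms of $H_{\rm cl}$ for clocks sharing a centre with $x$. Once the others among them are wound back, clock $x$ can reach any time. Hence
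$$H_x\otimes1+|t\rangle\langle t|_x\otimes\tilde P\ \ge\ (H_x+|t\rangle\langle t|_x)\otimes\tilde P\ \ge\ g^{-C}\,1\otimes\tilde P .$$
Moreover, $\|Pv\|\le\|\tilde Pv\|+2\|(1-Z)v\|$ for all $v$. Summing over checks gives
$$H'\ge g^{-C}\Big(H_{\rm cl}+\sum_{\rm ancillas}|1\rangle\langle1|+\sum_{\rm sublist}P\Big).$$
The three summands act on separate tensor factors, and $H'$ annihilates $\sqrt\nu\otimes|0\rangle\otimes\psi$. This proves part 1.

*Observables.* Extend $W$ to the whole space as a product of clock-controlled programs, each acting trivially if its clock is not unary. Ordering cells by their coordinates modulo $3$ makes this a circuit of $3^D$ layers on cells. Put $O=WfW^\dagger$.

The light cone of a qubit meets $O(1)$ cells. Freezing the arguments of $f$ in these cells changes $O$ by $O(1)$ in norm, and makes it act trivially on that qubit. ∎

### A.3 Proof of Theorem 1.1

Apply Lemma A.3 with $g=q^C$. For large $m$, we can choose $K\ge m/(\log m)^C$ so that the resulting block fits in the lattice and has gap at least $1/m\ge\Delta$. Pack the lattice with independent blocks and pin the remaining qubits.

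This gives states $\Psi_\theta\in\mathcal F$ indexed by $J\ge nq^{-C}$ bits. Summing the observables of Lemmas A.2 and A.3 over the blocks gives
$$\|\Psi_\theta-\Psi_{\theta'}\|_{W_1}\ge c\gamma q^{-3}|\theta-\theta'|_1 .$$
Choose $\gamma$ so that $c\gamma q^{-3}J=20\epsilon n$. Then $\gamma\le\epsilon q^C\le1$ in the stated range of $\epsilon$.

We finish with Assouad's argument. Draw $\theta$ uniformly, and round the learner's output to the nearest $\Psi_{\hat\theta}$. On success, $|\hat\theta-\theta|_1\le J/10$. The expected fraction of wrong bits is therefore at most $\frac23\cdot\frac1{10}+\frac13=0.4$.

By Lemma A.2, $N$ copies of states differing in one bit satisfy $\frac12\|\Psi_\theta^{\otimes N}-\Psi_{\theta'}^{\otimes N}\|_1\le\sqrt{CN\gamma^2/K}$. If this were at most $0.1$, every bit would be wrong with probability at least $0.45$. Hence $N\ge cK/\gamma^2\ge m\epsilon^{-2}(\log m)^{-C}$. ∎

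## B Estimating a mixed state from a known family

General hypothesis selection among $M$ states is possible with $\tilde O(\log^3M/\epsilon^2)$ copies [16]. We need the first power of $\log M$, but only when the state belongs to the family. We combine the information argument of Yang and Barron [14] with complex interpolation, as used for recovery maps by Wilde [15]. Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

**Lemma B.1.** *Given states $\rho_1,\dots,\rho_M$, some measurement on $N$ copies of $\rho_i$ returns $j$ with $\mathbb E[1-F(\rho_i,\rho_j)]\le(\log M)/N$ for every $i$.*

*Proof.* By continuity, assume full rank. By the minimax theorem, it suffices to bound the average over an arbitrary prior $(p_i)$.

Let $\sigma_t=\sum_ip_i\rho_i^{\otimes t}$ and $I_t=S(\sigma_{t+1})-S(\sigma_t)-\sum_ip_iS(\rho_i)$, where $S$ is the entropy. The sum $\sum_{t<N}I_t$ is a Holevo quantity, so $I_t\le(\log M)/N$ for some $t<N$. Apply the pretty good measurement $p_j\sigma_t^{-1/2}\rho_j^{\otimes t}\sigma_t^{-1/2}$ to $t$ copies. Let $P(i,j)$ be the joint law of input and outcome.

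With $\sigma_t$ acting on the first $t$ factors, define
$$Y_z=\sum_ip_i\,\rho_i^{\otimes t}\otimes\rho_i^{1-z},\qquad\Phi(z)=\operatorname{tr}\big[Y_z\,\sigma_t^{-z/2}\sigma_{t+1}^z\sigma_t^{-z/2}\big].$$
This function is analytic and bounded on $0\le\operatorname{Re}z\le1/2$. It satisfies $\Phi(0)=1$, $\Phi'(0)=-I_t$, and $|\Phi|\le1$ on the imaginary axis.

For $\operatorname{Re}z=1/2$, Cauchy–Schwarz and $\|\sigma_{t+1}^z\|_2=1$ give
$$|\Phi(z)|^2\le\|\sigma_t^{-1/4}Y_z\sigma_t^{-1/4}\|_2^2=\sum_{i,j}P(i,j)\operatorname{tr}[\rho_j^{1-\bar z}\rho_i^{1-z}]\le\mathbb EF .$$
The three-lines theorem yields $|\Phi(x)|\le(\mathbb EF)^x$ for $0\le x\le1/2$. Differentiating at zero gives $\mathbb EF\ge e^{-I_t}\ge1-I_t$. ∎

**Corollary B.2.** *Suppose a set of states contains a trace-norm net of size at most $M$, with $M\ge2$, and radius at most $1/(10N)$. For $\lambda\ge1$, a measurement on $O(N\lambda)$ copies of any member returns a member within $C\sqrt{(\log M)/N}$ in trace norm, except with probability $e^{-\lambda}$.*

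*Proof.* Use $\|\rho-\sigma\|_1^2\le8(1-F)$ and Markov's inequality to succeed with probability $0.9$ on net points. Passing to an arbitrary member costs at most $0.05$. Repeat $O(\lambda)$ times, and return an estimate close to a majority of the others. ∎

## C From local marginals to the Wasserstein distance

### C.1 Variance and coarse-graining

We start with a Poincaré inequality of the type studied in [24]. It holds for any local dimension.

**Lemma C.1.** *The unique ground state $\psi$ of a frustration-free Hamiltonian with $n$ terms $0\le h_j\le1$, bounded range and gap $\Delta$ satisfies $\operatorname{Var}_\psi O\le Cn\|O\|_L^2/\Delta$.*

*Proof.* If $X$ is the support of $h_j$, then $h_j(\mathbb E_XO)\psi=0$. By (1), $\psi(Oh_jO)\le C\|O\|_L^2$. Sum over $j$, and use $\Delta\operatorname{Var}_\psi O\le\psi(OHO)$. ∎

Let $\xi=\lceil\Delta^{-1/2}\rceil$ and $V=\xi^D$, and assume $n\ge V$. Partition $\mathbb Z^D$ into cells of side $\xi$. Keep the $O(n/V)$ cells that meet the lattice or adjoin one that does.

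**Lemma C.2.** *Each $\psi\in\mathcal F$ is the unique zero-energy state of some $G=\sum_xg_x$, where $0\le g_x\le1$ has bounded range in cells and $G$ has gap at least $c$. Each $g_x$ is a $\operatorname{poly}(n/\Delta)$-Lipschitz function of the terms $h_j$ in its range.*

*Proof.* Let $f(j)=(1-|j|/\xi)_+$. For $y\in\mathbb Z^D$, define
$$H_y=\sum_jf(j-y)h_j,\qquad Q_y=\frac{H_y}{H_y+\Delta},\qquad g_x=\frac1V\sum_{y\in\text{cell }x}Q_y.$$
The resolvent identity gives the Lipschitz claim. Only the gap remains to be proved.

Let $\kappa(u)=\sum_jf(j)f(j+u)$. Then $\kappa(0)\le V$, and
$$0\le\kappa(0)-\kappa(u)=\tfrac12\sum_j\big(f(j+u)-f(j)\big)^2\le CV\Delta|u|^2 .$$
Disjoint terms satisfy $h_jh_k\ge0$, and overlapping terms satisfy $h_jh_k+h_kh_j\ge-h_j-h_k$. Therefore
$$\kappa(0)H^2-\sum_yH_y^2=\sum_{j,k}\big(\kappa(0)-\kappa(j-k)\big)h_jh_k\ge-CV\Delta H .$$
Since $\Delta H\le H^2$, we obtain $\sum_yH_y(H_y+\Delta)\le CVH^2$.

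For a unit vector $v\perp\psi$, put $w=H^{-1}v$. As $\sum_jf(j)\ge cV$, Cauchy–Schwarz gives
$$cV\le\sum_y\langle v|H_y|w\rangle\le\Big(\sum_y\langle v|Q_y|v\rangle\Big)^{1/2}(CV)^{1/2}.$$
Hence $\langle v|G|v\rangle\ge c$. ∎

Fix one such $G$ for each state. From now on, distances and volumes are counted in cells. Let
$$\lambda=C_1\log\frac{2n}{\Delta\epsilon},\qquad\zeta=e^{-\lambda},$$
where the large constant $C_1$ is chosen last. The notations $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le\lambda^Cb$, with $C$ independent of $C_1$.

### C.2 Filters

Let $\tau_t(A)=e^{itG}Ae^{-itG}$, and let $w$ be the centred Gaussian density of variance $C\lambda$. Define
$$\mathcal WA=\int w(t)\,\tau_t(A)\,dt,\qquad\mathcal IA=\int w(t)\int_0^t\tau_u(A)\,du\,dt .$$
Then $\|\mathcal IA\|\lesssim\|A\|$. Since $w$ is even and $\psi$ is invariant,
$$A=\mathcal WA-i[G,\mathcal IA],\qquad\psi([F,\mathcal IA])=-\psi([\mathcal IF,A]).\tag{3}$$

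For $A$ supported on $X$, let $X^+$ be the $\ell$-neighbourhood of $X$. Define $\mathcal W_XA$ and $\mathcal I_XA$ using only the sum $G_{X^+}$ of terms within $X^+$. The Lieb–Robinson bound (see [20]) says that this changes $\tau_t(A)$ by at most $C|X|e^{C|t|-c\ell}\|A\|$, for any local dimension.

With $\ell=C\lambda$, this bound, the Gaussian tails and the gap give, for $\|A\|\le1$,
$$\|\mathcal WA-\mathcal W_XA\|,\quad\|\mathcal IA-\mathcal I_XA\|,\quad\|(\mathcal W_XA-\psi(A))\psi\|\ \le\ \zeta^3.\tag{4}$$

Set $J=\lceil\log_22\lambda\rceil$, $\ell_j=\ell(1+2^{D+5})^j$ and $R=20\ell_J\lesssim1$. For a fixed $\psi\in\mathcal F$, write
$$\delta_s(\phi)=\max_x\|\phi_{B(x,s)}-\psi_{B(x,s)}\|_1 .$$
A unitary has *spread* $u$ if conjugation by it or its inverse enlarges supports by at most $u$.

**Lemma C.3.** *Let $\phi=U\phi_0$, where $\phi_0\in\mathcal F$ and $U$ has spread $u\le R$. Put $r=\ell+2u$. Let $A$ be a Hermitian contraction on $B(x,s)$, with $s\le R$. There is a Hermitian $A'$ on $B(x,s+r)$ with*
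$$\|(A'-A)\phi\|\le\zeta,\qquad\|A'\|\lesssim\|A\phi\|+\zeta.\tag{5}$$
*Moreover, with $\delta=\delta_{s+r}(\phi)$,*
$$\|A\phi\|\lesssim\delta+\|A\psi\|+\zeta,\qquad|\phi(A)|\lesssim\delta^2+\|A\psi\|+\zeta.\tag{6}$$

*Proof.* Put $a=\|A\phi\|$. For (5), conjugation reduces us to $U=1$ and a ball $X$ of radius at most $2R$. Use the filters of the Hamiltonian of $\phi$.

Let $\Pi$ be the spectral projector of $\mathcal W_X(A^2)$ onto $[0,a^2+\zeta^2]$. By (4), $\|(1-\Pi)\phi\|\le\zeta$. Then
$$A'=A-(1-\Pi)A(1-\Pi)$$
satisfies the first bound in (5), and $\|A'\|\le2\|A\Pi\|$.

Take a unit vector $v$ in the range of $\Pi$, and let $v(t)=e^{itG_{X^+}}Ae^{-itG_{X^+}}v$. We have $\int w(t)\|v(t)\|^2dt\le a^2+\zeta^2$. So the root mean square of $\|v(t)\|$ over $|t|\le(2|X^+|)^{-1}$ is $\tilde O(a+\zeta)$.

On this interval, $v(t)$ is within $1/k!\le\zeta$ of its Taylor polynomial $p$ of degree less than $k=\lceil\lambda\rceil$. Expanding in Legendre polynomials bounds $\|p(0)\|$ by $k$ times the root mean square of $\|p\|$. Hence $\|Av\|=\|p(0)\|\lesssim a+\zeta$, which proves (5).

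For (6), we may assume $a\ge\zeta$. Then
$$a^2\le|\phi(A'A)|+\zeta a\le(\|A\psi\|+\delta)\|A'\|+\zeta a\lesssim(\|A\psi\|+\delta+\zeta)\,a .$$
This is the first bound. For the second, apply the first to $|A|^{1/2}$, using $|\phi(A)|\le\phi(|A|)$ and $\psi(|A|)\le\|A\psi\|$. ∎

### C.3 Joining two nearby ground states

**Lemma C.4.** *Let $\phi$ and $r$ be as in Lemma C.3, let $10r\le s\le R$, and put $\delta=\delta_s(\phi)$. There is a circuit $U'$ of $2^D$ layers of disjoint gates $e^{iK_Q}$, each of diameter at most $12r$ and with $\|K_Q\|\lesssim\delta+\zeta$, such that*
$$\delta_{s-8r}(U'\phi)\lesssim\delta^2+\zeta .$$

*Proof.* Use the Hamiltonian $G$ of $\psi$ and its filters. Write $\approx$ for equality up to $\tilde O(\delta^2+\zeta)$.

Since $g_x\psi=0$, Lemma C.3 gives Hermitian operators $F_x$ on $B(x,2r)$ with $\|(F_x-g_x)\phi\|\le\zeta$ and $\|F_x\|\lesssim\delta+\zeta$. Let $K_x=\mathcal I_{B(x,2r)}F_x$, which is supported on $B(x,3r)$, and let $K=\sum_xK_x$.

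Let $A$ be a Hermitian contraction on a ball $X$ of radius $s-8r$. By (4) and (6), $\phi(\mathcal W_XA)\approx\psi(A)$. Then (3) and (4) give
$$\begin{aligned}\phi(A)-\psi(A)&\approx-i\sum_x\phi([g_x,\mathcal I_XA])\approx-i\sum_x\phi([F_x,\mathcal I_XA])\\&\approx-i\sum_x\psi([F_x,\mathcal I_XA])\approx i\psi([K,A])\approx i\phi([K,A]).\end{aligned}$$
Each exchange of $\phi$ and $\psi$ involves $\tilde O(1)$ nonzero commutators. Each has norm $\tilde O(\delta+\zeta)$ and lies in a ball of radius $s$.

Partition the cells into cubes $Q$ of side $6r$, coloured by the parities of their coordinates. Put $K_Q=\sum_{x\in Q}K_x$, and let $U'$ apply the gates $e^{iK_Q}$ one colour at a time. Only $\tilde O(1)$ gates meet the light cone of $A$, so $U'^\dagger AU'\approx A-i[K,A]$. Hence $\phi(U'^\dagger AU')\approx\psi(A)$. ∎

**Proposition C.5.** *There is a constant $C$ such that, if $\psi,\phi\in\mathcal F$ and $\delta=\delta_R(\phi)\le(V\lambda^C)^{-1}$, then*
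$$\|\psi-\phi\|_{W_1}\lesssim\frac{n\delta}{\sqrt{V\Delta}}+n^{3/2}\zeta^{1/2}.$$

*Proof.* Apply Lemma C.4 $J$ times, using $r=\ell_j$ and $s=R-8\sum_{i<j}\ell_i\ge10\ell_j$ at step $j$. That step adds spread at most $2^{D+4}\ell_j$, so the next value of $r$ is admissible.

The errors satisfy $d_0=\delta$ and $d_{j+1}\le P(d_j^2+\zeta)$ for some $P\lesssim1$. Our choices ensure $P\delta\le1/4$ and $P^2\zeta\le1/4$. By induction,
$$Pd_j\le\max\big\{\tfrac12(2P\delta)^{2^j},\,2P^2\zeta\big\}.$$
Thus $\sum_jd_j\lesssim\delta+\zeta$ and $d_J\lesssim\zeta$. The final state $U\phi$ has $G$-energy $\tilde O(n\zeta)$. By the gap and (1), it is within $\tilde O(n^{3/2}\zeta^{1/2})$ of $\psi$ in $W_1$.

It remains to compare $\phi$ with $U\phi$. Write layer $a$ of $U$ as $e^{iK^{(a)}}$, and let $\eta_a$ be the largest norm of a gate generator in it. Then $\sum_a\eta_a\lesssim\delta+\zeta$.

By (1), conjugating $O$ by one gate of layer $a$ changes it by $\tilde O(V\eta_a)\|O\|_L$. Gates not containing a given qubit preserve the operators acting trivially on it. So the layer multiplies $\|O\|_L$ by at most $1+\tilde O(V\eta_a)$. By the assumption on $\delta$, conjugation by any initial part of $U$ at most doubles $\|O\|_L$. The same holds for Lipschitz constants with respect to cells.

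Now turn on the layers continuously, one at a time. Apply Lemma C.1 to $\phi$, once with its original Hamiltonian and once with its coarse-grained one. For $\|O\|_L\le1$, the state during layer $a$ satisfies
$$\operatorname{Var}O\le Cn/\Delta,\qquad\operatorname{Var}K^{(a)}\le C\eta_a^2\,n/V .$$
By the uncertainty relation, the expectation of $O$ moves at speed at most $Cn\eta_a/\sqrt{V\Delta}$. Summing over layers proves the claim. ∎

## D The protocol

### D.1 Counting marginals

Nearby terms need not determine a marginal, because distant terms may select a phase. We therefore use two counts: a crude one, and a sharp one that applies once the marginal is roughly known.

**Lemma D.1.** *Let $X$ be a ball of radius at most $2R$.*

1. *The marginals $\psi_X$, for $\psi\in\mathcal F$, have a trace-norm $\zeta$-net of size $\exp\tilde O(V^{D+2})$.*
2. *For any state $\sigma$, the marginals $\psi_X$ of those $\psi\in\mathcal F$ with $\|\psi_{X^+}-\sigma\|_1\le1/8$ have a $4\zeta$-net of size $\exp\tilde O(V)$.*

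*Proof.* The operator $G_{X^+}$ depends on $O(V|X^+|)$ bounded real parameters. By Lemma C.2, we can split $\mathcal F$ into $\exp(CV|X^+|\lambda)$ classes within which it varies by at most $\zeta^4$.

For a Hermitian contraction $A$ on $X$, let $\bar A=\mathcal W_XA$ be computed from one representative of a class. By (4) and Duhamel's formula, every $\psi$ in that class satisfies
$$\|(\bar A-\psi(A))\psi\|\le\zeta.\tag{7}$$

*Part 2.* Suppose $\psi,\phi$ lie in one class and $|\psi(A)-\phi(A)|>4\zeta$. By Chebyshev's inequality, the event $|\bar A-\psi(A)|\le2\zeta$ has probability at least $3/4$ in $\psi$ and at most $1/4$ in $\phi$. This is impossible if $\|\psi_{X^+}-\phi_{X^+}\|_1\le1/4$. So one net point per class suffices.

*Part 1.* We combine a nearly nondestructive readout, as in [6], with Nayak's dimension bound [25]. Let $b\lesssim V$ be the number of qubits in $X$. Repeat the construction with $\lambda'=10(b+\lambda)$ in place of $\lambda$. The neighbourhood $X^+$ becomes a region $Y$ with $|Y|\lesssim V^D$. There are $\exp\tilde O(V^{D+2})$ classes, and (7) holds with error $e^{-\lambda'}$.

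Fix a class. For each of the $4^b$ Pauli operators $P$ on $X$, take a pointer with wave function $\chi$ supported in $[-h,h]$, where $h=\zeta4^{-b}/2$ and $\|\chi'\|_2\le2/h$. Apply the unitaries $e^{-i\bar P\otimes\hat p}$ in turn, where $\hat p$ is the momentum of the corresponding pointer.

By (7), replacing each $\bar P$ by the number $\psi(P)$ changes the final vector by at most $4^b\cdot2e^{-\lambda'}/h\le1/4$. With probability at least $1/2$, all pointers therefore lie within $h$ of the values $\psi(P)$.

Marginals more than $\zeta$ apart differ by more than $2h$ on some $P$, so their success events are disjoint. Each event is a measurement operator on $Y$ with trace at least $1/2$. A class thus contains at most $2\cdot2^{V|Y|}$ such marginals. A maximal separated set is the required net. ∎

### D.2 Proof of Theorem 1.2

*Small systems.* Suppose $n\le V^{D+2}$. Discretizing the terms of $H$ and using the gap gives a $\zeta$-net of $\mathcal F$ of size $e^{Cn\lambda}$. Put $\tau=\min\{1,c\epsilon\sqrt{n/m}\}$. By Corollary B.2, $\tilde O(n/\tau^2)=\tilde O(n+m\epsilon^{-2})$ copies yield $\phi\in\mathcal F$ within $\tau$ of $\psi$ in trace norm.

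Let $\|O\|_L\le1$. The identity
$$(\psi(O)-\phi(O))\langle\phi|\psi\rangle=\langle\phi|O-\phi(O)|\psi\rangle-\langle\phi|O-\psi(O)|\psi\rangle$$
gives $|\psi(O)-\phi(O)|\le\tau\big(\sqrt{\operatorname{Var}_\phi O}+\sqrt{\operatorname{Var}_\psi O}\big)$. By Lemma C.1 and (1), both variances are at most $Cnm$. The error is therefore at most $\epsilon n$.

*Large systems.* Suppose $n>V^{D+2}$, so that $m=\Delta^{-1}$. For a sufficiently large $C$, put
$$\delta=\lambda^{-C}\min\{V^{-1},\,\epsilon\sqrt{V\Delta}\}.$$
For each ball $X$ of radius $R$, apply Corollary B.2 twice.

1. Estimate $\psi_{X^+}$ within $1/8$. By Lemma D.1(1), this uses $\tilde O(V^{D+2})$ copies.
2. Estimate $\psi_X$ within $\delta/2$, on fresh copies. By Lemma D.1(2), this uses $\tilde O(V/\delta^2)=\tilde O(V^3+\Delta^{-1}\epsilon^{-2})$ copies.

For large $C_1$, all the nets are fine enough for Corollary B.2, and all estimates succeed together with probability at least $2/3$. Regions $X^+$ whose centres agree modulo $2(R+\ell)+1$ are disjoint and can share copies. Treating all balls therefore costs only a further factor $\tilde O(1)$.

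Return any $\phi\in\mathcal F$ whose marginals are within $\delta/2$ of the estimates. On success one exists, namely $\psi$. Then $\delta_R(\phi)\le\delta$, and Proposition C.5 gives $\|\psi-\phi\|_{W_1}\le\epsilon n$. Since $V^3\le V^{D+2}\le C\Delta^{-D(D+2)/2}$, the number of copies is as claimed. ∎
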